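\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\SP}{\mathrm{SPLIT}}
\newcommand{\OPT}{\mathrm{SINGLE}}
\newcommand{\LIN}{\mathrm{LIN}}
\newcommand{\PROP}{\mathrm{PROP}}

\title{Reward mechanisms with budget\\ when users can split their contents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A website that pays for each post according to its quality invites users to cut their work into many posts. We study this in the budgeted model of Chen, Tang, Wang, Xiao and Yang, where types are known, costs are linear and ties are broken in favor of the website. We let every user divide her capacity among any number of posts at no extra cost. We show that a linear reward then obtains $4/5$ of the optimal gross product. With at least two users, the proportional mechanism does the same in equilibrium, up to the capacity of one user. The constant $4/5$ is tight, whereas the tight constant for linear rewards without splitting is $1/2$. We then prove that the design problem, which takes $O(n\log n)$ time without splitting, becomes $\Sigma_2^p$-complete. It has a polynomial-time approximation scheme, but no fully polynomial one unless $\mathrm{P}=\mathrm{NP}$.
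\end{abstract}

\section{Introduction}

Many user-generated-content (UGC) websites set aside a fixed sum of money for their contributors. A common way to spend it is the proportional mechanism, which shares the sum in proportion to the qualities of the contents \cite{ghosh,xia}. Another way is to publish a reward function and pay for each content according to its own quality. In both cases the website wants a large \emph{gross product}, the total quality of what is posted.

Chen, Tang, Wang, Xiao and Yang \cite{chen19} find the optimal reward function in a model where a user of type $q$ can produce any quality $x\le q$ at a cost proportional to $x/q$. They compute it in $O(n\log n)$ time for $n$ users, and they show that the proportional mechanism can be worse by an arbitrary factor. In later work \cite{chen22} they treat convex costs, for which linear rewards have a tight approximation ratio of $1/2$, and they prove NP-hardness for general costs. The factor $1/2$ for a single payment rate also appears in budget-feasible procurement \cite{anari}.

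The optimal reward function of \cite{chen19} saves money by paying less per unit for better contents. This works because each user posts once. Take two users with types $1$ and $100$, let full effort cost $1$, and let the budget be $3$. The optimal function pays $1$ for quality $1$ and $1.99$ for quality $100$. With the same effort, the second user can write a hundred contents of quality $1$ and claim $100$. A website that cannot link posts to persons has no way to stop her. The proportional mechanism does not have this weakness. This leads to the question of this paper:

\medskip
\emph{If users can split their effort among many contents, what is the optimal reward mechanism, and how much better is it than paying in proportion to quality?}
\medskip

Splitting has been studied in other settings. For block rewards, resistance to both splitting and merging, together with natural axioms, characterizes the proportional rule \cite{cpr,leshno}. There is related work on auctions \cite{pan}, procurement \cite{garimidi} and concave voting weights \cite{bennett}. On the buyer's side, repeated purchases restrict nonlinear prices \cite{alger} and limit the advantage of complex menus over simple prices \cite{chawla}. The closest computational work is that of Chen, Koutris and Kumar \cite{ckk} on subadditive prices for machine learning models. They derive hardness from the unbounded subset sum problem, and they approximate by relaxing subadditivity. To our knowledge, the budgeted reward problem with splitting has not been considered.

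We show that splitting does not make linear rewards optimal, but it raises their guarantee from $1/2$ to exactly $4/5$ (Theorem~\ref{thm:linear}). The proportional mechanism, which needs no knowledge of the types, has the same guarantee up to the largest type (Theorem~\ref{thm:prop}). Splitting costs the website at most half of its gross product, and this is tight (Theorem~\ref{thm:price}). Exact optimization is complete for the second level of the polynomial hierarchy (Theorem~\ref{thm:hard}), yet every fixed accuracy can be reached in polynomial time (Theorem~\ref{thm:ptas}).

\subsection{Our Techniques}

A mechanism can beat the best linear reward only by attracting a user who is paid at least the linear rate. Let $s$ be the smallest positive output. A stronger user of type $q$ can repeat this output $\lfloor q/s\rfloor$ times, so the website gets a discount only on the remainder $q\bmod s$. This gives the constant $4/5$. It also shows that $s$ cannot be small in a mechanism that is noticeably better than linear, which we need both for membership in $\Sigma_2^p$ and for the algorithm.

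For hardness, we use the fact that a strong user solves a knapsack problem whose items are the contents of the weak users. The website can spoil an exact packing by asking a few weak users for slightly less. Its choices are continuous, so we add users who make every intermediate reduction expensive. The result is an interdiction problem, similar in spirit to the bilevel knapsack problems of \cite{caprara}.

For the algorithm, rounding qualities to a grid is unsafe. Rounding up may exceed a user's capacity, and rounding down may let another user fit in one more content. Instead we delete all but a constant number of the rewarded qualities and leave the others unrounded. Some users may then produce more and break the budget. We restore the budget by continuously lowering a ceiling on the payment per unit of quality. Mechanisms of the resulting form can be searched through a hyperplane arrangement in constant dimension.

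\section{Preliminaries}

There are $n$ agents with types $0<q_1\le\dots\le q_n$, all known to the website. As in \cite{chen19}, agent $i$ pays $Cx/q_i$ to produce quality $x$, and the website has a budget $B>0$. We measure money in units of $C$, so the cost is $x/q_i$ and the budget is $K=B/C$. We read $x/q_i$ as the fraction of her full effort that the agent spends. Our only change to the model is that this effort can be divided.

\begin{definition}[Reward mechanism with splitting]
The website announces a function $f:\mathbb{R}_+\to\mathbb{R}_+$ with $f(0)=0$. Agent $i$ posts finitely many contents, whose total quality $x_i$ is at most $q_i$. Her payment $p_i$ is the sum of $f$ over these contents, and her utility is $u_i=p_i-x_i/q_i$. The outcome $(x,p)$ is \emph{feasible} if it arises from some $f$ and some best responses to $f$, and $\sum_i p_i\le K$.
\end{definition}

Thus the website chooses among best responses, as it does in \cite{chen19}. We call $x_i$ the \emph{output} of agent $i$, and we call her \emph{active} if $x_i>0$. The gross product is $X=\sum_i x_i$. Let $\SP$ be the supremum of $X$ over feasible outcomes, and let $\OPT$ be the optimum when each agent posts at most once.

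\begin{definition}[Menu]
A \emph{menu} is a list of items $(y_1,r_1),\dots,(y_k,r_k)$ with $y_j>0$ and $r_j\ge0$. A \emph{bundle} $a\in\mathbb{Z}_{\ge0}^k$ has size $a\cdot y$ and payment $a\cdot r$. It is \emph{affordable} for agent $i$ if $a\cdot y\le q_i$. It is \emph{best} for her if it maximizes $a\cdot r-a\cdot y/q_i$ among her affordable bundles. A \emph{selection} assigns a best bundle to every agent.
\end{definition}

The first lemma shows that it is enough to consider menus. Proofs that do not appear in the main text are given in the appendices.

\begin{lemma}\label{lem:menu}
Every selection with total payment at most $K$ gives a feasible outcome. This outcome is implemented by a nondecreasing superadditive reward function, with each agent posting at most once. Moreover, $(x,p)\in\mathbb{R}_+^{2n}$ is feasible if and only if
\begin{equation}\label{eq:problem}
\begin{aligned}
&\text{(capability)} && x_i\le q_i &&\text{for all } i,\\
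&\text{(budget)} && \textstyle\sum_i p_i\le K,\\
&\text{(incentive)} && p_i-\frac{x_i}{q_i}\ge a\cdot p-\frac{a\cdot x}{q_i}
&&\text{for all $i$ and $a\in\mathbb{Z}_{\ge0}^n$ with } a\cdot x\le q_i .
\end{aligned}
\end{equation}
\end{lemma}

In particular $\SP\le\OPT$. Taking $a=0$ gives $p_i\ge x_i/q_i$. Outputs are monotone in types, as in \cite{chen19}. Indeed, if $q_i<q_j$ and $x_i>x_j$, then each of the two agents can copy the other, and adding their constraints gives $(x_i-x_j)(1/q_j-1/q_i)\ge0$, which is false. After reordering agents of equal type, we may therefore assume $x_1\le\dots\le x_n$.

We use the following result of \cite[Lemma 2 and Theorem 2]{chen19}. Suppose $0=x_0\le x_1\le\dots\le x_n$ and $x_i\le q_i$, and let
\begin{equation}\label{eq:single}
p_0=0,\qquad p_i=p_{i-1}+\frac{x_i-x_{i-1}}{q_i}.
\end{equation}
Under the step function through the points $(x_i,p_i)$, quality $x_i$ is a best single post for agent $i$. The value $\OPT$ is attained by an outcome of this form.

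It matters that the number of posts is unlimited. Let $g$ be the piecewise linear function through the points in (\ref{eq:single}), constant after $x_n$. It is concave, and $x_i$ maximizes $g(x)-x/q_i$. If every agent were limited to the same known number $m$ of posts, the website could announce $f(y)=g(my)/m$. By Jensen's inequality, the best payment for total quality $x$ would be $g(x)$, and nothing would be lost.

\section{The Linear and the Proportional Mechanism}

A linear mechanism has the form $f(x)=x/t$. Agents with $q_i>t$ produce $q_i$, agents with $q_i<t$ produce nothing, and agents with $q_i=t$ are indifferent. Define the \emph{clearing type}
\[
\tau=\max\Big\{t>0:\ tK\le\sum_{i:q_i\ge t}q_i\Big\}.
\]
The maximum exists because the sum is nonincreasing and left-continuous in $t$. It can be found by one scan of the sorted types, and it is the unique number satisfying
\begin{equation}\label{eq:tau}
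\sum_{i:q_i>\tau}q_i\ \le\ \tau K\ \le\ \sum_{i:q_i\ge\tau}q_i .
\end{equation}
By (\ref{eq:tau}), the reward $x/\tau$ attains gross product $\tau K$. Any reward $x/t$ attains at most $\min\{tK,\sum_{q_i\ge t}q_i\}\le\tau K$. So the best linear mechanism has gross product $\LIN=\tau K$.

Multiplying all types and qualities by a constant changes no cost or payment. Hence we may assume $\tau=1$, so that $\LIN=K$. We then write $H=\{i:q_i>1\}$. By (\ref{eq:tau}), $|H|\le\sum_{i\in H}q_i\le K$.

\begin{lemma}\label{lem:remainder}
Let $\tau=1$. Consider a feasible outcome with $X>K$, and let $s$ be the output of its first active agent. Then $s\le1$, this agent is paid at least $s$, and
\[
X-K\ \le\ \sum_{i\in H}\Big(1-\frac1{q_i}\Big)(q_i\bmod s)\ \le\ s|H|,
\]
where $q\bmod s=q-s\lfloor q/s\rfloor$.
\end{lemma}

\begin{proof}
The agents in $H$ produce at most $K$ in total, so the first active agent $j$ has $q_j\le1$. Hence $s\le1$ and $p_j\ge s/q_j\ge s$. For $i\notin H$ we have $p_i\ge x_i/q_i\ge x_i$. An agent $i\in H$ can copy agent $j$ exactly $\lfloor q_i/s\rfloor$ times, so $u_i\ge s\lfloor q_i/s\rfloor(1-1/q_i)$. Therefore
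\[
x_i-p_i=x_i\Big(1-\frac1{q_i}\Big)-u_i\le\Big(1-\frac1{q_i}\Big)(q_i\bmod s).
\]
Now sum over all agents and use $\sum_ip_i\le K$.
\end{proof}

\begin{theorem}\label{thm:linear}
For every type profile and budget, $\LIN\ge\frac45\SP$. The constant $\frac45$ cannot be increased, even for three agents.
\end{theorem}

\begin{proof}
Let $\tau=1$ and consider a feasible outcome with $X>K$. For $q>1\ge s$, the remainder $q\bmod s$ is at most $s$ and at most $q-s$. So it is at most $\min\{1,q/2\}$. Since $(q-2)^2\ge0$, we get
\[
\Big(1-\frac1q\Big)(q\bmod s)\le1-\frac1q\le\frac q4 .
\]
By Lemma~\ref{lem:remainder}, $X-K\le\frac14\sum_{i\in H}q_i\le K/4$.

For tightness, fix $0<\delta\le1/2$ and an integer $\ell\ge1$. Take $\ell$ agents of type $1$, $2\ell$ agents of type $2-\delta$, and $K=4\ell$. Then $\tau=1$ and $\LIN=4\ell$. Offer the items $(1,1)$ and $\big(2-\delta,\,1+\frac{1-\delta}{2-\delta}\big)$. No agent can afford two items, and producing at full capacity is a best response for everyone. The total payment is at most $\ell+2\ell\cdot\frac32=K$. Hence $\SP\ge(5-2\delta)\ell$, and we let $\delta\to0$.
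\end{proof}

The proportional mechanism pays $Kx_i/X$ to agent $i$, and pays nothing if $X=0$. Her payment does not depend on how she splits her output.

\begin{theorem}\label{thm:prop}
For $n\ge2$, the proportional mechanism has a unique output profile in pure Nash equilibrium. Its gross product $\PROP$ satisfies $\LIN-q_n\le\PROP\le\LIN$. Consequently,
\[
\PROP\ge\tfrac45\SP-q_n .
\]
\end{theorem}

The example above with large $\ell$ shows that $4/5$ is tight here too, even when $q_n/\SP\to0$. An additive term cannot be avoided. In the two-agent example of \cite[Theorem 1]{chen19}, the reward that beats the proportional mechanism by an arbitrary factor pays only for quality $q_2$, so splitting does not affect it.

Lemma~\ref{lem:remainder} also tells us how much the website can lose from splitting. The inequality in the next theorem is the familiar factor $2$ for a single rate \cite{anari,chen22}. The new point is that no nonlinear reward improves this factor once agents can split.

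\begin{theorem}\label{thm:price}
For every instance, $\OPT\le2\,\LIN\le2\,\SP$. The ratio $\OPT/\SP$ can be arbitrarily close to $2$.
\end{theorem}

\begin{proof}
Let $\tau=1$. Every single-post outcome within the budget has $p_i\ge x_i/q_i$, so
\[
X-K\le\sum_i(x_i-p_i)\le\sum_{i\in H}q_i\le K.
\]
For tightness, take an integer $Q\ge2$, one agent of type $Q$, $Q$ agents of type $1$, and $K=Q$. Then $\tau=1$ and $|H|=1$, so $\SP\le Q+1$ by Lemma~\ref{lem:remainder}. By (\ref{eq:single}), the outputs $(0,0,1,\dots,1,Q)$ cost $(Q-2)+(2-1/Q)\le K$ with single posts. So $\OPT\ge2Q-2$.
\end{proof}

\section{The Optimal Mechanism}\label{sec:hard}

We now consider exact optimization. In the problem \textsc{Split Reward}, we are given rational numbers $q_1,\dots,q_n,K,V$, and we ask whether some feasible outcome has gross product at least $V$.

\begin{theorem}\label{thm:hard}
\textsc{Split Reward} is $\Sigma_2^p$-complete. Moreover, unless $\mathrm{P}=\mathrm{NP}$, there is no fully polynomial-time approximation scheme for maximizing the gross product, even when $q_n<3q_1$.
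\end{theorem}

The constraints (\ref{eq:problem}) already have the form ``there is an outcome such that for all bundles''. Membership in $\Sigma_2^p$ still needs an argument, since a tiny output could be copied an enormous number of times. Lemma~\ref{lem:remainder} rules this out.

\begin{lemma}\label{lem:member}
\textsc{Split Reward} belongs to $\Sigma_2^p$.
\end{lemma}

For hardness we use an intermediate problem, which we call \textsc{Sum Blocking}. Its input consists of finite sets $F$ and $T$ of positive integers, an integer $m\ge2$ written in unary, and an integer $1\le D\le|F|$. A set $S\subseteq F$ is \emph{blocking} if no element of $T$ is a sum of at most $m$ elements of $F\setminus S$, with repetitions allowed. The question is whether there is a blocking set with at most $D$ elements. The next lemma follows from standard digit encodings.

\begin{lemma}\label{lem:blocking}
\textsc{Sum Blocking} is $\Sigma_2^p$-hard. It is NP-hard even if $m=2$ and all numbers are bounded by a polynomial in $|F|$.
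\end{lemma}

Given an instance of \textsc{Sum Blocking}, we set
\begin{gather*}
L=m+1,\qquad h=|F|+|T|,\qquad W=L\cdot\max(F\cup T),\\
\gamma=\frac1{4(m+D)},\qquad \kappa=\frac\gamma8,\qquad M=\frac{2Dhm}{\kappa},\qquad \eta=\frac{\kappa}{2nmW^2},
\end{gather*}
where $n=|F|+(h+1)M+h$ is the number of agents. Note that $M$ is an integer and $m\eta W<1$. Each agent has an \emph{offset} $o\in[0,W]$. A \emph{small} agent has type $1+\eta o$, and a \emph{large} agent has type $m+\eta o$. Each large agent $c$ also has a \emph{base} $b_c=\lceil o_c\rceil-1$. The agents are listed in Table~\ref{tab:agents}.

\begin{table}[htbp]
\centering
\caption{Agents of the reduction}\label{tab:agents}
\begin{tabular}{lllll}
\toprule
Name & Kind & Number & Offset & Base\\
\midrule
free agent & small & one for each $\sigma\in F$ & $L\sigma$ & \\
zero anchor & small & $M$ & $0$ & \\
anchor of $c$ & small & $M$ for each large agent $c$ & $b_c$ & \\
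guard & large & one for each $\sigma\in F$ & $L\sigma-\gamma$ & $L\sigma-1$\\
tester & large & one for each $\theta\in T$ & $L\theta$ & $L\theta-1$\\
\bottomrule
\end{tabular}
\end{table}

For a large agent $c$, let $w_c=(m+\eta b_c)(1-1/q_c)$. This is roughly the utility she obtains by copying anchors. The budget and the target are
\begin{equation}\label{eq:KV}
K=\sum_{i\text{ small}}q_i+\sum_{c\text{ large}}(1+w_c)-\eta D+\eta\kappa,
\qquad
V=\sum_{i=1}^nq_i-\eta D .
\end{equation}

Putting $\sigma$ into $S$ corresponds to lowering the output of its free agent by $\eta$. If this output is lowered by an intermediate amount, the guard of $\sigma$ can copy it and earn too much. If some $\theta$ is not blocked, its tester earns too much. The next two lemmas make this precise.

\begin{lemma}\label{lem:complete}
If there is a blocking set with at most $D$ elements, then some feasible outcome has gross product $V$.
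\end{lemma}

\begin{lemma}\label{lem:sound}
If some feasible outcome has gross product at least $V-\eta\kappa$, then there is a blocking set with at most $D$ elements.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The construction takes polynomial time, so the first claim follows from Lemmas~\ref{lem:member} to~\ref{lem:sound}. For the second claim, start from the instances of Lemma~\ref{lem:blocking} with $m=2$ and polynomially bounded numbers. All types then lie in $[1,3)$, and $V/(\eta\kappa)$ is polynomially bounded. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, an approximation with relative error $\eta\kappa/(2V)$ decides the instance.
\end{proof}

\section{An Approximation Algorithm}

In this section we give a polynomial-time approximation scheme. We assume $\tau=1$, fix $\epsilon\le1/4$ such that $1/\epsilon$ is a positive integer, and let $k=2/\epsilon^2$.

We search over menus with $k$ items. Since agents may have many best bundles, we also restrict the way ties are broken. Call a selection \emph{simple} if one of the following holds:
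\begin{enumerate}[label=\roman*)]
\item at most $k$ agents take a nonempty bundle, or
\item for some $t\in\{1,\dots,n+1\}$, each agent $i<t$ takes a best bundle of smallest size, and each agent $i\ge t$ takes a best bundle of largest size.
\end{enumerate}

\begin{lemma}\label{lem:structure}
Suppose a feasible outcome has gross product $X\ge(1+\epsilon)K$. Then $q_n\le n/\epsilon$. Moreover, there is a menu of $k$ items, all of size at least $\epsilon$, that has a simple selection with total payment at most $K$ and gross product at least $(1-3\epsilon)X$.
\end{lemma}

Suppose $q_n\le n/\epsilon$. If all items have size at least $\epsilon$, then every affordable bundle lies in
\[
A=\Big\{a\in\mathbb{Z}_{\ge0}^k:\ \sum_ja_j\le n/\epsilon^2\Big\}.
\]
We regard a menu as a point $(y,r)\in\mathbb{R}^{2k}$ and consider the affine functions
\begin{equation}\label{eq:arr}
y_j-\epsilon,\qquad r_j,\qquad a\cdot y-q_i,\qquad (a-a')\cdot y,\qquad (a-a')\cdot\Big(r-\frac{y}{q_i}\Big)
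\end{equation}
for all $j\le k$, $i\le n$ and $a,a'\in A$. A \emph{face} is a nonempty set obtained by prescribing a sign (positive, zero or negative) for each of these functions. Algorithm~\ref{alg} goes through all faces.

\begin{algorithm}[htbp]
compute $\tau$ and rescale the types so that $\tau=1$\;
record the outcome of the best linear mechanism\;
\If{$q_n\le n/\epsilon$}{
  \ForEach{face of (\ref{eq:arr}) on which all $y_j\ge\epsilon$ and all $r_j\ge0$}{
    \ForEach{simple selection $(a^1,\dots,a^n)$ on this face}{
      \For{$\ell\leftarrow0$ \KwTo $1/\epsilon$}{
        look for $(y,r)$ in the face with $\sum_ia^i\cdot r\le K$ and $\sum_ia^i\cdot y\ge(1+\ell\epsilon)K$\;\label{line:lp}
        if there is one, record this menu and selection\;
      }
    }
  }
}
output the record with the largest gross product, in the original scale\;
\caption{An Approximation Scheme for Rewards with Splitting}\label{alg}
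\end{algorithm}

\begin{theorem}\label{thm:ptas}
For every fixed $\epsilon$ as above and all rational inputs, Algorithm~\ref{alg} runs in polynomial time and returns a feasible outcome with gross product at least $(1-4\epsilon)\SP$.
\end{theorem}

\begin{proof}
On each face that the algorithm visits, the affordable bundles of each agent, her best bundles, and the order of bundles by size are constant. So the simple selections depend only on the face, and every record is feasible by Lemma~\ref{lem:menu}. Two best bundles of an agent that have equal size also have equal payment. Hence one selection of kind ii) suffices for each $t$.

For fixed $\epsilon$, there are $n^{O(k)}$ functions in (\ref{eq:arr}), so there are $n^{O(k^2)}$ faces in $\mathbb{R}^{2k}$. They can be listed by adding one function at a time and testing the three extensions of each sign pattern. Each face has at most $(n|A|+1)^k$ selections of kind i), and we use $n+1$ of kind ii). Each test, including Line~\ref{line:lp}, is a system of weak and strict linear inequalities, which linear programming solves in polynomial time.

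Now take any feasible outcome, with gross product $X$. If $X<(1+\epsilon)K$, the linear mechanism gives $K\ge(1-\epsilon)X$. Otherwise, Lemma~\ref{lem:structure} gives a menu and a simple selection with gross product $Y\ge(1-3\epsilon)X$. If $Y\le K$, the linear mechanism again suffices. If $Y>K$, then $Y\le5K/4$ by Theorem~\ref{thm:linear}, so one of the targets $(1+\ell\epsilon)K$ lies in $[Y-\epsilon K,Y]$. The test for this target succeeds, and it records a gross product of at least $Y-\epsilon K\ge(1-4\epsilon)X$. Taking the supremum over $X$ completes the proof.
\end{proof}

\appendix
\section*{Appendices}

\subsection*{Proof of Lemma~\ref{lem:menu}}

\begin{proof}
Given a menu, let $f(z)=\max\{a\cdot r:a\cdot y\le z\}$. This function is nondecreasing and superadditive, and $f(0)=0$. Let $U_i$ be the utility of a best bundle of agent $i$. Any collection of posts with total quality $z\le q_i$ earns at most $f(z)$. We have $f(z)=a\cdot r$ for some bundle with $a\cdot y\le z$, so the utility of these posts is at most $U_i$. If $a^i$ is a best bundle, then one post of quality $a^i\cdot y$ earns at least $a^i\cdot r$, so its utility is at least $U_i$. It is therefore a best response, and it earns exactly $a^i\cdot r$. This proves the first two statements.

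A feasible outcome satisfies (\ref{eq:problem}), because agent $i$ can post $a_j$ copies of all the contents of each agent $j$. Conversely, suppose (\ref{eq:problem}) holds. If $x_i=0$, the incentive constraint for two copies of agent $i$ gives $p_i=0$. Take the pairs $(x_i,p_i)$ of the active agents as a menu. Assign to each active agent her own item, and to the others the empty bundle. By (\ref{eq:problem}), this is a selection with total payment at most $K$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:prop}}

\begin{proof}
Existence and uniqueness follow from the usual share function argument \cite{cornes}. An equilibrium has at least two active agents. Indeed, if nobody is active, an agent gains by producing a little, and a lone active agent gains by producing less. When some other agent is active, the utility of agent $i$ is concave in $x_i$, with derivative $K(X-x_i)/X^2-1/q_i$. So the equilibrium conditions are
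\begin{equation}\label{eq:share}
\frac{x_i}{X}=\min\Big\{\frac{q_i}X,\ \max\Big\{0,\,1-\frac{X}{Kq_i}\Big\}\Big\}\qquad\text{for all }i.
\end{equation}
The right side is continuous in $X>0$ and tends to $1$ as $X\to0$. It decreases strictly until it reaches $0$. As $n\ge2$, there is exactly one $X$ for which these shares sum to $1$. Each share is less than $1$, so the resulting profile has at least two active agents and is an equilibrium.

Let $\tau=1$. If $X>K$, then by (\ref{eq:share}) only agents in $H$ are active, which gives $X\le K$, a contradiction. So $X\le K$. Suppose $X<K$. Every agent with $q_i\ge1$ has
\[
x_i\ge\min\Big\{q_i,\ X\Big(1-\frac XK\Big)\Big\}\ge q_i\min\Big\{1,\ \frac{X(K-X)}{Kq_n}\Big\}.
\]
By (\ref{eq:tau}), the types of these agents sum to at least $K$. Hence $X\ge\min\{K,\,X(K-X)/q_n\}$. Since $X<K$, this gives $K-X\le q_n$. The last claim follows from Theorem~\ref{thm:linear}.
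\end{proof}

\subsection*{Proof of Lemma~\ref{lem:member}}

\begin{proof}
Rescale the types and $V$ so that $\tau=1$. If $V\le K$, the answer is yes. Suppose $V>K$, and let $\beta=(V-K)/n$ and $U=\lceil q_n/\beta\rceil$. Call a feasible outcome with $X\ge V$ a witness. By Lemma~\ref{lem:remainder}, every positive output of a witness is at least $\beta$.

Fix a witness with active set $I$. Set the outputs and payments outside $I$ to zero, and form the following linear system in the variables $(x_j,p_j)_{j\in I}$. It contains $\beta\le x_j\le q_j$, $p_j\ge0$, $\sum_jp_j\le K$ and $\sum_jx_j\ge V$. For each agent $i$ and each $a\in\{0,\dots,U\}^I$, it contains one more inequality. This is $a\cdot x>q_i$ if the witness satisfies it, and the incentive inequality for $(i,a)$ otherwise.

The witness solves this system. Every solution is again a witness, because a bundle with an entry above $U$ is not affordable. Each inequality has polynomial bit length. Replace each strict inequality by $a\cdot x\ge q_i+\xi$, add $\xi\le1$, and maximize $\xi$. The optimum is positive. A linear program with a finite optimum has an optimal solution whose bit length is polynomial in the dimension and in the largest bit length of one inequality, however many inequalities there are \cite[Chapter 10]{schrijver}. So there is a witness of polynomial bit length.

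We guess such an outcome existentially, and check capability, budget, target and the lower bound $\beta$ on positive outputs. We then check the incentive constraint universally over $i$ and $a\in\{0,\dots,U\}^I$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:blocking}}

\begin{proof}
Let $\varphi$ be a CNF formula with at most three literals per clause, whose variables are divided into $D\ge1$ outer variables and some inner variables. It is $\Sigma_2^p$-complete to decide whether some assignment of the outer variables has no extension that satisfies $\varphi$ \cite{stockmeyer}. Add a new inner variable $v$, and add the clause $\ell\vee v$ for every literal $\ell$ of an outer variable. This does not change the answer.

Let $m$ be the number of variables plus the number of clauses. We write numbers in base $2m+4$. There is one digit for each variable, and there are two digits, a count and a selector, for each clause. The set $F$ contains the following numbers.
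\begin{itemize}
\item For each literal $\ell$, a number $\sigma_\ell$ with $1$ in the digit of its variable and in the count digit of every clause that contains $\ell$.
\item For each clause, three slack numbers with $1$ in its selector digit and with $0$, $1$ or $2$ in its count digit.
\end{itemize}
All other digits are $0$. Sums of at most $m$ of these numbers have no carries. The set $T$ contains $\sigma_\ell+\sigma_{\neg\ell}$ for each outer variable $\ell$. It also contains a main target, which has $3$ in every count digit and $1$ in every other digit.

A representation of $\sigma_\ell+\sigma_{\neg\ell}$ must use two literals of that variable and nothing else. The count digits of the added clauses force one literal of each sign. So a set of at most $D$ numbers blocks these $D$ targets if and only if it consists of exactly one literal of each outer variable. The remaining outer literals form an assignment.

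A representation of the main target uses one literal of each variable and one slack number of each clause. The slack numbers can complete the count digits if and only if every clause contains a chosen literal. So the main target is blocked if and only if the outer assignment has no satisfying extension. This proves the first claim.

For the second claim we reduce from vertex cover. Given a graph on $\{1,\dots,N\}$, let $F$ consist of the numbers $\sigma_v=9N^3+3Nv^2+v$, and let $m=2$. A sum of at most two of these numbers determines the number of terms, the sum of their indices and the sum of the squares of their indices. It therefore determines the terms. Let $T$ consist of $\sigma_u+\sigma_v$ for all edges $uv$. The blocking sets are then exactly the vertex covers.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:complete}}

\begin{proof}
Supersets of a blocking set are blocking, so let $S$ be a blocking set with $|S|=D$. Set $x_i=q_i-\eta$ for the free agents of $S$, and $x_i=q_i$ for all other agents. The gross product is $V$. We define payments that satisfy (\ref{eq:problem}), and we call the pair $(x_i,p_i)$ the item of agent $i$.

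\emph{Small agents.} Their offsets are integers, so they can be ordered with both types and outputs nondecreasing. Pay them according to (\ref{eq:single}). All outputs are at least $1$, small types are less than $2$, and large outputs are at least $2$. So a small agent can afford only one item, and it must belong to a small agent. Her incentive constraints therefore hold. Since all types are at least $1$, (\ref{eq:single}) also gives $p_i\le x_i$.

\emph{Large agents.} Their types are distinct and lie in $[m,m+1)$. An affordable bundle of a large agent $c$ either consists of at most $m$ small items, or is a single item of a large agent of type at most $q_c$. Process the large agents in increasing order of type. Let $u_c$ be the largest utility that $c$ can obtain from an affordable bundle of small items or from the item of an earlier large agent. Set $p_c=1+u_c$. All incentive constraints now hold, and it remains to check the budget.

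We first claim that a bundle of small items that is affordable for $c$ has size at most $m+\eta b_c$. With fewer than $m$ items, its size is at most $(m-1)(1+\eta W)\le m$. With $m$ items, its size is $m+\eta z$ for an integer $z\le o_c$. For a guard, this gives $z\le b_c$. For the tester of $\theta$, we must exclude $z=L\theta$. Each item contributes $0$ or $-1$ to $z$ modulo $L$, and $m<L$. So $z=L\theta$ would require every item to contribute $0$. Every item would then belong to a zero anchor or to a free agent outside $S$. This would make $\theta$ a sum of at most $m$ elements of $F\setminus S$, a contradiction. The claim follows. As $p_i\le x_i$ for small agents, such a bundle gives $c$ a utility of at most $w_c$.

Next we prove by induction that
\[
u_c\le w_c+\eta\Big(\frac1m-\frac1{q_c}\Big).
\]
It remains to consider the item of an earlier large agent $e$. Let $\Delta=1/q_e-1/q_c>0$. This item gives $c$ the utility $u_e+q_e\Delta$. Since $b_c\ge b_e\ge o_e-1$, we have $w_c-w_e\ge(m+\eta b_e)\Delta\ge(q_e-\eta)\Delta$. Hence
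\[
u_e+q_e\Delta\le w_e+\eta\Big(\frac1m-\frac1{q_e}\Big)+q_e\Delta\le w_c+\eta\Big(\frac1m-\frac1{q_c}\Big),
\]
which completes the induction. In particular $u_c\le w_c+\eta^2W$. The total payment is thus at most
\[
\sum_{i\text{ small}}q_i-\eta D+\sum_{c\text{ large}}(1+w_c)+h\eta^2W,
\]
and this is at most $K$ because $h\eta W\le\kappa$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:sound}}

\begin{proof}
Write $x_i=q_i-\eta d_i$. Then $d_i\ge0$ and $\sum_id_i\le D+\kappa\le2D$. Each group of $M$ anchors therefore contains an agent with $d_i\le\rho$, where $\rho=2D/M=\kappa/(hm)$. We call such an anchor \emph{good}.

Let $\bar x$ be the output of a good zero anchor. Her type is $1$, so she is paid at least $\bar x$. Every small agent $i$ can copy her, so $u_i\ge\bar x(1-1/q_i)$. Since $x_i-\bar x\le2\eta W$ and $0\le1-1/q_i\le\eta W$, we get
\begin{equation}\label{eq:small}
p_i\ge x_i-(x_i-\bar x)\Big(1-\frac1{q_i}\Big)\ge x_i-2\eta^2W^2 .
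\end{equation}

For a large agent $c$, consider the sums of $o_i-d_i$ over multisets of exactly $m$ small agents. Let $z_c$ be the largest such sum that is at most $o_c$. One good anchor of $c$ and $m-1$ copies of a good zero anchor show that $z_c$ exists and that
\begin{equation}\label{eq:zlow}
z_c\ge b_c-m\rho=b_c-\kappa/h .
\end{equation}
Agent $c$ can copy the multiset that attains $z_c$, whose size is $m+\eta z_c$. Her own production cost is $x_c/q_c\ge1-\eta d_c$. By (\ref{eq:small}),
\begin{equation}\label{eq:large}
p_c\ge1-\eta d_c+w_c+\eta(z_c-b_c)\Big(1-\frac1{q_c}\Big)-2m\eta^2W^2 .
\end{equation}
Sum (\ref{eq:small}) and (\ref{eq:large}) over all agents, compare with the budget in (\ref{eq:KV}), and divide by $\eta$. This gives
\[
\sum_{c\text{ large}}(z_c-b_c)\Big(1-\frac1{q_c}\Big)\le\kappa+\Big(\sum_id_i-D\Big)+2nm\eta W^2\le3\kappa .
\]
By (\ref{eq:zlow}), each of the $h$ terms on the left is at least $-\kappa/h$. So each of them is at most $4\kappa$. Since $1-1/q_c\ge1/2$, we conclude that
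\begin{equation}\label{eq:zhigh}
z_c\le b_c+\gamma\qquad\text{for every large agent }c .
\end{equation}

Let $d_\sigma$ be the value of $d_i$ for the free agent of $\sigma$, and let $S=\{\sigma\in F:d_\sigma\ge\gamma\}$.

We first bound $|S|$. For $\sigma\in S$, take its free agent and $m-1$ copies of a good zero anchor. The corresponding sum lies in $[L\sigma-d_\sigma-\gamma,\ L\sigma-\gamma]$, so it is at most the offset of the guard of $\sigma$. By (\ref{eq:zhigh}), $L\sigma-d_\sigma-\gamma\le L\sigma-1+\gamma$, that is, $d_\sigma\ge1-2\gamma$. Hence $|S|(1-2\gamma)\le D+\kappa$. Since $(D+1)(1-2\gamma)\ge D+1/2>D+\kappa$, we get $|S|\le D$.

Finally, suppose some $\theta\in T$ is a sum of at most $m$ elements of $F\setminus S$. Take their free agents with the same multiplicities, and add copies of a good zero anchor to reach $m$ agents. The corresponding sum lies in $[L\theta-m\gamma,\ L\theta]$. Applying (\ref{eq:zhigh}) to the tester of $\theta$ gives $(m+1)\gamma\ge1$, which is false. So $S$ is blocking.
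\end{proof}

\subsection*{Proof of Lemma~\ref{lem:structure}}

\begin{proof}
Let $(x,p)$ be the outcome, with $x_1\le\dots\le x_n$ and utilities $u_i$, and let $s$ be its smallest positive output. Lemma~\ref{lem:remainder} gives $s\le1$ and $\epsilon K\le s|H|\le s\min\{K,n\}$. Hence $s\ge\epsilon$ and $K\le n/\epsilon$. Also $H$ is nonempty, so $q_n\le K\le n/\epsilon$.

A menu with fewer than $k$ items can be padded by repeating an item, so it suffices to use at most $k$ items. If $K\le1/\epsilon$, then by Theorem~\ref{thm:linear} there are at most $X/s\le5K/(4\epsilon)\le k$ active agents. Their items form the required menu, with a selection of kind i). From now on, let $K>1/\epsilon$.

\emph{Step 1: deleting items.} We choose a set $R$ of representatives by scanning the active agents in order. The first active agent joins $R$. A later agent $i$ joins $R$ if $x_i\le1/\epsilon$ and $(1-\epsilon)x_i>x_j$, where $j$ is the latest representative. The outputs of the representatives lie in $[\epsilon,1/\epsilon]$ and grow by factors of at least $e^\epsilon$. So $|R|\le1+(2/\epsilon)\ln(1/\epsilon)\le k$.

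We have $q_1\le1$, since $X>K$. For $\lambda\in[q_1/2,1]$, let $\mathcal{M}_\lambda$ be the menu with the items
\[
\big(x_j,\ \min\{p_j,\,x_j/\lambda\}\big),\qquad j\in R .
\]
Each agent has a finite set of affordable bundles, which does not depend on $\lambda$. The menu has the following properties.

\begin{enumerate}[label=(\alph*)]
\item The best utility of agent $i$ is at most $u_i$. This follows from (\ref{eq:problem}), since we have only deleted items and lowered payments.

\item If $q_i\le\lambda$, the best utility of agent $i$ is $0$. If $q_i<\lambda$, her only best bundle is empty. Both hold because a bundle of size $z$ pays at most $z/\lambda$.

\item If $q_i>1$, every best bundle of agent $i$ has size greater than $q_i-1$. Indeed, the first item has size $s\le1$ and pays at least $s$, so adding it is strictly profitable whenever it fits.

\item If $q_i>\lambda$, some best bundle of agent $i$ has size at least $(1-\epsilon)x_i$.
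\end{enumerate}

Property (d) is trivial if $x_i=0$, and it follows from (c) if $x_i>1/\epsilon$. Otherwise, let $j\le i$ be the latest representative, so that $x_j\ge(1-\epsilon)x_i$ and $x_j\le q_j\le q_i$. Consider a bundle of size $z<x_j$ and payment $\pi$. If item $j$ pays $p_j$, the incentive constraint of agent $j$ gives $p_j-\pi\ge(x_j-z)/q_j\ge(x_j-z)/q_i$. If item $j$ pays $x_j/\lambda$, then $x_j/\lambda-\pi\ge(x_j-z)/\lambda\ge(x_j-z)/q_i$. In both cases agent $i$ weakly prefers item $j$ to the bundle. So she has a best bundle of size at least $x_j$, which proves (d).

\emph{Step 2: restoring the budget.} Call a selection for $\mathcal{M}_\lambda$ \emph{acceptable} if every agent with $q_i>\lambda$ takes a bundle of size at least $(1-\epsilon)x_i$. By (d), there is an acceptable selection for every $\lambda$. For a fixed assignment of bundles, the set of $\lambda$ at which it is an acceptable selection is closed, and its total payment is continuous in $\lambda$.

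At $\lambda=1$, some acceptable selection is within the budget. The agents outside $H$ take the empty bundle, and the agents in $H$ are paid at most $\sum_{i\in H}q_i\le K$. As there are finitely many assignments, there is a smallest $\lambda$ at which some acceptable selection is within the budget. Fix this $\lambda$. We claim that $\mathcal{M}_\lambda$ has a selection within the budget whose gross product is at least $(1-\epsilon)X-1$.

If $\lambda=q_1/2$, every agent has $q_i>\lambda$, and the claim follows from acceptability. Otherwise, take a sequence that increases to $\lambda$. Along a subsequence, one assignment is always acceptable, and its total payment exceeds $K$. In the limit, it is acceptable at $\lambda$ and has total payment at least $K$.

Move from the selection within the budget to this one, changing one agent at a time. Every intermediate selection is acceptable. Two best bundles of an agent have equal utility, and their production costs lie in $[0,1]$, so each step changes the total payment by at most $1$. Hence some acceptable selection has total payment in $[K-1,K]$. Denote its outputs, payments and utilities by $x_i'$, $p_i'$ and $u_i'$.

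If $q_i>\lambda$, then acceptability and (a) give
\[
x_i'-\lambda p_i'=x_i'\Big(1-\frac\lambda{q_i}\Big)-\lambda u_i'
\ge(1-\epsilon)x_i\Big(1-\frac\lambda{q_i}\Big)-\lambda u_i
\ge(1-\epsilon)x_i-\lambda p_i .
\]
If $q_i\le\lambda$, then $x_i'-\lambda p_i'=0$ by (b), while $x_i-\lambda p_i\le0$ because $p_i\ge x_i/q_i$. Summing over all agents, we get
\[
\sum_ix_i'\ge(1-\epsilon)X+\lambda\Big(\sum_ip_i'-\sum_ip_i\Big)\ge(1-\epsilon)X-1,
\]
which proves the claim.

\emph{Step 3: making the selection simple.} Keep the menu $\mathcal{M}_\lambda$, and let $u_i'$ be the best utility of agent $i$. Let $z_i^-$ and $z_i^+$ be the smallest and the largest size of her best bundles. We have $z_i^+-z_i^-\le1$. This is clear if $q_i\le1$, and it follows from (c) otherwise. A best bundle of size $z$ pays $u_i'+z/q_i$. By Step 2, the fractional knapsack problem
\[
\max\ \sum_iz_i\quad\text{subject to}\quad z_i^-\le z_i\le z_i^+,\qquad\sum_i\Big(u_i'+\frac{z_i}{q_i}\Big)\le K
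\]
is feasible and has value at least $(1-\epsilon)X-1$. It is solved by starting from $z^-$ and raising $z_n,z_{n-1},\dots$ in this order as far as the constraints allow. At most one variable ends strictly between its bounds, and we reset it to its lower bound. This gives a selection of kind ii) within the budget. Its gross product is at least $(1-\epsilon)X-2$, which is at least $(1-3\epsilon)X$ because $X>K>1/\epsilon$.
\end{proof}

\end{document}
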